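# Limits of Column Reduction in Worst-case Mixture Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool of $N$ unknown sequences is observed by drawing sequences at random and passing their letters through a memoryless channel. The worst-case error exponent of Maximum Likelihood identification is the least Chernoff Information between two distinct pools. For binary symmetric noise, Gatmiry and Motahari showed that it has order $N^{-2}$ up to flip probability $1/4$ and, for long sequences, is polynomially smaller beyond it. We study how far this extends to finite channels with linearly independent output laws. The two phases always survive, and they are governed by lattice minima $\kappa_1,\kappa_2,\dots$, one for each sequence length. For binary-input and $q$-ary symmetric channels, $\kappa_1$ decides the phase. The threshold for four-letter symmetric noise is $0.4338\ldots$. In general, $\kappa_1$ can mispredict the error exponent by a power of $N$. Among the channels that it places in the $N^{-2}$ phase, with alphabets allowed to grow with $N$, the least exponent for sequences of length two is $\Theta(N^{-4})$. For every $\varepsilon>0$, one fixed such channel has exponent $O(N^{-4+\varepsilon})$ for long sequences. Finally, for a certain fixed alphabet size, no finite number of the $\kappa_d$ determines the phase.

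## I. Introduction

Sequencing a pooled sample returns noisy copies of molecules drawn at random, and the task is to recover the molecules with their multiplicities. The worst-case error exponent of the Maximum Likelihood (ML) estimator is the smallest Chernoff Information (CI) between the output laws of two different pools.

Gatmiry and Motahari [1] analyzed this minimum for $N$ binary sequences under independent bit flips. Their method deletes and merges columns until one is left, and it reveals two phases. Up to flip probability $1/4$, pools that differ in one column are essentially the closest. Above $1/4$, pools that differ in the parity of many columns are much closer. They suggest that the method may apply in other spaces. The question is natural, since DNA has four letters and its errors need not be symmetric.

Related observation models appear in population recovery [2], [3], which studies sample and time complexity for real frequencies, and in frequency-based DNA storage [4], which studies capacity. We know of no earlier determination of the closest pair outside the binary symmetric setting of [1].

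We obtain three groups of results for finite channels with linearly independent output laws.

First, every such channel lies in one of the two phases, and we give a multi-letter criterion for which one. It reduces to a one-column test for binary-input channels and for $q$-ary symmetric channels. For the latter we also obtain exact values of the minimum CI.

Second, the one-column test fails in general. Passing it guarantees a CI of order $N^{-2}$ for one column. For two columns it guarantees order $N^{-4}$, and this is the best bound valid for all alphabets.

Finally, no bounded number of columns repairs the test, even when the alphabet size is fixed.

The examples come from tensor products of lattices. Euclidean minima multiply when one factor has rank at most 43 (Kitaoka [5]). Steinberg showed that they need not multiply in high dimension, using the identity element of a lattice tensored with its dual [6]. Gaudron and Rémond [7] proved related bounds and counterexamples for absolute minima. We borrow Steinberg's idea, but two further difficulties arise here. The lattice must be generated by probability vectors and still clear an absolute threshold, and every coefficient of a short tensor must be paid for with sequences in the pool. Our last example uses class field towers, which are a known source of dense lattices [10].

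Section II sets up the problem and Section III states the results. Section IV derives them from a few lemmas, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation

A *channel* $W$ has input alphabet $[q]$, with $q\ge2$, and a finite output alphabet. We view it as the matrix with columns $W(\cdot\mid x)$. **Throughout, these columns are assumed linearly independent.** Logarithms are natural unless a base is shown.

A *source* is an $N\times L$ matrix $\mathcal X$ over $[q]$, taken up to the order of its rows. If $n_{\mathcal X}(x)$ counts the rows equal to $x$, an observation has law $P_{\mathcal X}=W^{\otimes L}n_{\mathcal X}/N$. The CI is
$$\mathcal C(P,Q)=-\min_{0\le\alpha\le1}\log\sum_y P(y)^\alpha Q(y)^{1-\alpha},$$
where the sum runs over the common support. Define
$$\mathcal C^*_W(N,L)=\min_{\mathcal X_1\ne\mathcal X_2}\mathcal C(P_{\mathcal X_1},P_{\mathcal X_2}),\qquad \mathcal C^*_W(N)=\inf_L\mathcal C^*_W(N,L).$$
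As in [1], Chernoff's theorem and a union bound identify $\mathcal C^*_W(N,L)$ with the worst-case ML error exponent. It is nonincreasing in $L$, because appending the same constant column to two sources leaves their CI unchanged.

We call $W$ *easy* if $\mathcal C^*_W(N)=\Theta(N^{-2})$, and *hard* if $\mathcal C^*_W(N)=O(N^{-2-\delta})$ for some $\delta>0$.

Let $\Lambda_d$ be the lattice of integer arrays on $[q]^d$ that sum to zero along every axis-parallel line. For a real array $h$ and a probability distribution $\mu$ on $[q]^d$, put
$$J_\mu(h)=\sum_y\frac{(W^{\otimes d}h)(y)^2}{(W^{\otimes d}\mu)(y)},\qquad J(h)=\inf_\mu J_\mu(h),$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. Thus $J(h)$ is the least Fisher information in the direction $h$. Set
$$\kappa_d=\min_{0\ne h\in\Lambda_d}J(h).$$
The minimum is attained and positive, since $J(h)\ge\|W^{\otimes d}h\|_1^2$. Tensor products give $\kappa_{d+d'}\le\kappa_d\kappa_{d'}$, so
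$$\kappa_\infty=\lim_{d\to\infty}\kappa_d^{1/d}=\inf_d\kappa_d^{1/d}$$
exists. Finally, write $\mathcal L=\min(L,\lfloor\log_2N\rfloor+1)$.

## III. Main Results

The first two theorems describe what carries over from the binary symmetric channel.

**Theorem 1.** *For every channel $W$:*

1. *For all $N$ and $L$, we have $8N^2\,\mathcal C^*_W(N,L)\ge\min_{d\le\mathcal L}\kappa_d$. For fixed $L$, the left side tends to $\min_{d\le L}\kappa_d$ as $N\to\infty$.*
2. *$W$ is easy if $\kappa_\infty\ge1$ and hard if $\kappa_\infty<1$.*
3. *We have $\kappa_1/(q-1)^2\le\kappa_\infty\le\kappa_1$. In particular, a binary-input channel is easy if and only if $\kappa_1\ge1$.*

The $q$-ary symmetric channel replaces a letter, with probability $f\in(0,1-1/q)$, by a uniformly chosen different letter. Put
$$\rho=1-f-\frac f{q-1},\qquad \sigma=1-f+\frac f{q-1},\qquad \kappa=\frac{4\rho^2}\sigma,\qquad \epsilon_d=\frac{(2\rho)^d}{2N}.$$
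Solving a quadratic shows that $\kappa\ge1$ exactly when $f\le f_q$, where
$$f_q=\frac{q-1}q\left(1-\frac{q-2+\sqrt{(q-2)^2+32q}}{8q}\right).$$

**Theorem 2.** *The $q$-ary symmetric channel has $\kappa_d=\kappa^d$. It is easy for $f\le f_q$, and $\mathcal C^*_W(N)=\Theta(N^{-2-\log_2(1/\kappa)})$ for $f>f_q$. Moreover,*
$$\mathcal C^*_W(N,L)\ \ge\ \min_{1\le d\le\mathcal L}\ -\log\Big(1-\sigma^d+\sqrt{\sigma^{2d}-\epsilon_d^2}\Big).\tag{1}$$
*Equality holds, with $d=1$, if $f\le f_q$ and $N$ is odd. It holds, with $d=L$, if $f>f_q$ and $N/2^{L-1}$ is an odd integer that is large enough in terms of $q$ and $f$.*

For $q=2$, we recover $f_2=1/4$ and the lower bounds of [1]. For the DNA alphabet,
$$f_4=\frac{45-3\sqrt{33}}{64}=0.4338\ldots$$

These results suggest that $\kappa_1\ge1$ might always imply an exponent of order $N^{-2}$. Our main theorem refutes this and finds the exact order of the failure for two columns.

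**Theorem 3.**

1. *There is an absolute constant $C$ such that, for all sufficiently large $N$,*
$$\frac1{8N^4}\ \le\ \inf_{W:\ \kappa_1(W)\ge1}\mathcal C^*_W(N,2)\ \le\ \frac C{N^4}.$$
*The infimum ranges over all finite alphabets, and the upper bound uses $O(N)$ letters.*
2. *For every $\varepsilon>0$, there is a fixed channel with $\kappa_1\ge4/3$ and $\mathcal C^*_W(N)=O(N^{-4+\varepsilon})$.*

When $\kappa_1\ge1$, every parity pair of the kind used in [1] has CI at least $1/(8N^2)$, by Lemmas 5 and 7 below. The close pairs in Theorem 3 therefore have a different structure.

**Theorem 4.** *There is an alphabet size $q$ with the following properties.*

1. *Some channel with $q$ inputs has $\kappa_d^{1/d}>\kappa_\infty$ for every $d$.*
2. *For every $D$, there are two channels with $q$ inputs, one easy and one hard, that have the same values of $\kappa_1,\dots,\kappa_D$. All these values exceed $1$.*

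By Theorem 1, the two channels in part 2 have asymptotically equal worst-case exponents at every length $L\le D$. For long sequences, their exponents differ by a power of $N$.

## IV. Proof Ideas

Deleting columns turns the closest-pair problem into a shortest-vector problem in $\Lambda_d$. For symmetric noise, this problem can be solved by counting the support of an array. For general noise, it contains the $\ell_1$ shortest-vector problem for tensor powers of an arbitrary lattice. Two choices of lattice then give Theorems 3 and 4.

### A. Definitions

For two laws $P,Q$, write $M=(P+Q)/2$ and $\Delta=(P-Q)/2$, and put
$$\beta=\sum_y\sqrt{PQ}=\sum_y\sqrt{M^2-\Delta^2},\qquad T=\sum_y\frac{\Delta^2}M.$$
The function $\psi(\alpha)=\log\sum P^\alpha Q^{1-\alpha}$ is convex and nonpositive on $[0,1]$. Hence $2\psi(1/2)\le\psi(\alpha)+\psi(1-\alpha)\le\psi(\alpha)$, which gives $\mathcal C\le-2\log\beta$. Also, $1-T\le\beta\le1-T/2$. We obtain the standard bounds
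$$\mathcal C\ge-\log\beta\ge T/2,\qquad\text{and}\qquad \mathcal C\le4T\ \text{ if }T\le1/2.\tag{2}$$

For an invertible real $n\times n$ matrix $B$, define $\lambda_0(B)=1$ and
$$\lambda_j(B)=\min\big\{\|B^{\otimes j}z\|_1:\ 0\ne z\in\mathbb Z^{[n]^j}\big\}.$$

### B. Column Reductions

The first lemma is the elimination step of [1], which works over any alphabet.

**Lemma 5 (Elimination).** *A nonzero $d$-dimensional array with values in an abelian group and zero line sums has at least $2^d$ nonzero entries.*

*By deleting columns, and without increasing CI, any two distinct sources can be reduced to a pair whose count difference $h$ is a nonzero element of $\Lambda_d$ for some $1\le d\le\mathcal L$. This pair satisfies $\|h\|_1\le2N$ and has CI at least $J(h)/(8N^2)$.*

Conversely, a short array produces a close pair.

**Lemma 6 (Padding).** *Let $0\ne h\in\Lambda_d$, let $\mu$ be a distribution on $[q]^d$, and let $b\ge\max(\|h\|_1,|\operatorname{supp}\mu|)$.*

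1. *If $N\ge3b$ and $N^2\ge J_\mu(h)$, then $\mathcal C^*_W(N,d)\le2J_\mu(h)/N^2$.*
2. *$\limsup_{N\to\infty}8N^2\,\mathcal C^*_W(N,d)\le J(h)$.*
3. *If $J_\mu(h)<1$, then $\mathcal C^*_W(N)=O(N^{-2-\delta})$ with $\delta=\log(1/J_\mu(h))/\log b$.*

The next lemma replaces the merging step of [1]. Its loss depends on a rank, which always equals one for binary inputs.

**Lemma 7 (Splitting off a column).** *If $0\ne h\in\Lambda_{d+1}$ has rank $r$ as a $q\times q^d$ matrix, then $J(h)\ge\kappa_1\kappa_d/r^2$. If $h=u\otimes v$ with $u\in\Lambda_1$ and $v\in\Lambda_d$, then $J(h)=J(u)J(v)$.*

For symmetric noise, a counting argument avoids this loss.

**Lemma 8.** *Let $W$ be $q$-ary symmetric and let $S$ be the support of a nonzero $h\in\Lambda_d$. Then $W^{\otimes d}(S\mid x)\le|S|(\sigma/2)^d$ for every $x\in[q]^d$.*

### C. From Lattices to Channels

**Lemma 9 (Realization).** *Let $B$ be an invertible $n\times n$ matrix whose columns have $\ell_1$ norm at most an integer $K\ge2$. There is a channel with $(2K+1)n$ inputs such that, for every $d$,*
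$$(4/3)^d\min_{0\le j\le d}\lambda_j(B)^2\ \le\ \kappa_d\ \le\ (4/3)^d\lambda_d(B)^2.\tag{3}$$
*More precisely, let $z\ne0$ be an integer array on $[n]^d$ and let $w=B^{\otimes d}z$. Then there are $h\in\Lambda_d$ and $\mu$ with*
$$\|h\|_1=(2K)^d\|z\|_1,\qquad|\operatorname{supp}\mu|=|\operatorname{supp}w|,\qquad J_\mu(h)=(4/3)^d\|w\|_1^2.\tag{4}$$

By (4), long basis vectors cost rows. To reach $N^{-4}$, we need a lattice and its dual that both have large minima, with a pair of dual bases made of nearly shortest vectors.

**Lemma 10.** *Let $K=10^5$. For every even $r\ge2$, there is an invertible $r\times r$ matrix $A$ such that both $A$ and $A^{-\mathsf T}$ have columns of $\ell_1$ norm at most $r$, and both have $\lambda_1\ge r/K$.*

For Theorem 4, we need a lattice that gains a fixed factor at every doubling of the tensor order.

**Lemma 11.** *There is an invertible real matrix $B$ with $\lambda_{2j}(B)\le\frac12\lambda_j(B)^2$ for every $j\ge1$.*

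### D. Proofs of the Theorems

**Proof of Theorem 1.** Part 1 follows from Lemma 5 and Lemma 6(2).

If $\kappa_\infty\ge1$, then every $\kappa_d\ge1$, and part 1 shows that $W$ is easy. Otherwise $J_\mu(h)<1$ for some $h$ and $\mu$, and Lemma 6(3) shows that $W$ is hard.

The rank in Lemma 7 is at most $q-1$. Hence $\kappa_d\ge\kappa_1^d(q-1)^{-2(d-1)}$, which gives part 3. ∎

**Proof of Theorem 2.** Here $W^{\otimes d}h=\rho^dh$ for $h\in\Lambda_d$. Let $h\neq0$ have support $S$. By Cauchy–Schwarz, Lemma 8 and $|S|\ge2^d$,
$$J_\mu(h)\ge\frac{\rho^{2d}|S|^2}{|S|(\sigma/2)^d}\ge\kappa^d.$$
Equality holds for the parity array $h=(e_1-e_2)^{\otimes d}$ with $\mu$ uniform on $\{1,2\}^d$. So $\kappa_d=\kappa^d$, and Theorem 1 settles the easy case. When $\kappa<1$, the lower bound on the order comes from Theorem 1(1). The matching upper bound comes from Lemma 6(1), applied to the parity array with $d=\lfloor\log_2(N/3)\rfloor$.

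To prove (1), let $\phi(m,t)=m-\sqrt{m^2-t^2}$ for $0\le t\le m$. This function is convex and homogeneous, hence subadditive. It decreases in $m$ and increases in $t$. For a pair reduced by Lemma 5,
$$1-\beta=\sum_{y\in S}\phi\big(M(y),|\Delta(y)|\big)\ge\phi\Big(|S|(\sigma/2)^d,\ \frac{|S|\rho^d}{2N}\Big)=\frac{|S|}{2^d}\,\phi(\sigma^d,\epsilon_d).$$
Together with (2) and $|S|\ge2^d$, this proves (1).

Suppose $N=2^{d-1}(2k+1)$. Following [1], let one source contain $k+1$ copies of each even word of $\{1,2\}^d$ and $k$ copies of each odd word. Reverse the roles in the other source. Then $1-\beta=\phi(\sigma^d,\epsilon_d)$. Swapping the letters $1$ and $2$ in one coordinate exchanges the two laws, so $\psi$ is minimized at $1/2$ and $\mathcal C=-\log\beta$. This pair attains the $d$th term of (1).

It remains to locate the minimum in (1). Write
$$\phi(\sigma^d,\epsilon_d)=\frac{\kappa^d}{4N^2\big(1+\sqrt{1-u_d^2}\big)},\qquad u_d=\frac{(2\rho/\sigma)^d}{2N}.$$
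If $\kappa\ge1$, then $(2\rho/\sigma)^2=\kappa/\sigma\ge1$, so the minimum is at $d=1$. If $\kappa<1$ and $N=2^{L-1}(2k+1)$, then $u_d\le1/(2k+1)$ for $d\le L$. The minimum is then at $d=L$ once $k$ is large in terms of $\kappa$. ∎

**Proof of Theorem 3.** Suppose $\kappa_1\ge1$ and $L=2$, and apply Lemma 5. If $d=1$, then $J(h)\ge1$. If $d=2$, every nonzero column of the matrix $h$ has $\ell_1$ norm at least $2$, so $h$ has rank at most $N$. Lemma 7 gives $J(h)\ge N^{-2}$. In both cases the CI is at least $1/(8N^4)$.

For the construction, take $A$ and $K$ from Lemma 10 and put
$$B=\frac Kr\begin{pmatrix}A&0\\0&A^{-\mathsf T}\end{pmatrix},\qquad z=\begin{pmatrix}0&I_r\\0&0\end{pmatrix}.$$
The columns of $B$ have norm at most $K$, and $\lambda_1(B)\ge1$. Lemma 9 gives a channel with $2(2K+1)r$ inputs and $\kappa_1\ge4/3$.

We have $w=BzB^{\mathsf T}=(K/r)^2z$. By (4), there are $h\in\Lambda_2$ and $\mu$ with
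$$\|h\|_1=4K^2r,\qquad|\operatorname{supp}\mu|=r,\qquad J_\mu(h)=\frac{16K^4}{9r^2}.$$

For part 1, let $r$ be the largest even integer with $12K^2r\le N$. For large $N$, Lemma 6(1) gives $\mathcal C^*_W(N,2)=O(r^{-2}N^{-2})=O(N^{-4})$.

For part 2, fix a large $r$. Lemma 6(3) applies with
$$\delta=\frac{\log\big(9r^2/(16K^4)\big)}{\log(4K^2r)},$$
which tends to $2$ as $r\to\infty$. ∎

These channels have $\kappa_2=O(\kappa_1^2/q^2)$, so the quadratic loss in Lemma 7 has the right order.

**Proof of Theorem 4.** Take $B$ from Lemma 11 and write $\lambda_j=\lambda_j(B)$. This sequence is submultiplicative and satisfies $\lambda_j\ge\|B^{-1}\|_{1\to1}^{-j}$. We can therefore rescale $B$ so that $\lim\lambda_j^{1/j}=\inf\lambda_j^{1/j}=1$. Rescaling preserves Lemma 11, so
$$\lambda_j^2\ge2\lambda_{2j}\ge2\qquad(j\ge1).$$

For $0<t\le1$, let $W_t$ be the channel that Lemma 9 assigns to $B_t=\sqrt t\,B\oplus(1)$. Use the same $K$ for all $t$, so that the alphabets are fixed. The matrix $B_t^{\otimes d}$ is a direct sum of copies of $(\sqrt tB)^{\otimes j}$ for $0\le j\le d$. The two sides of (3) therefore agree:
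$$\kappa_d(W_t)=(4/3)^d\min_{0\le j\le d}t^j\lambda_j^2.$$
It follows that
$$\min(1,2t^d)\le(3/4)^d\kappa_d(W_t)\le\min(1,t^d\lambda_d^2),\qquad \kappa_\infty(W_t)=4t/3.$$
For $t<1$, we have $\min(1,2t^d)>t^d$. This proves part 1.

For part 2, take $t=2^{-1/D}$. Both $W_t$ and $W_1$ have $\kappa_d=(4/3)^d$ for $d\le D$. Follow each by an erasure channel that keeps a symbol with probability $p=\frac34t^{-1/4}<1$.

This multiplies $\kappa_d$ by $p^d$. Indeed, the image of $h\in\Lambda_d$ vanishes on outputs containing an erasure, because $h$ has zero line sums. On all other outputs, the images of both $h$ and $\mu$ are multiplied by $p^d$.

Both new channels have $\kappa_d=t^{-d/4}>1$ for $d\le D$. Their values of $\kappa_\infty$ are $t^{3/4}<1$ and $t^{-1/4}>1$. Theorem 1 completes the proof. ∎

## V. Conclusion

The two phases found in [1] exist for all finite channels with linearly independent output laws. One column decides the phase for binary inputs and for $q$-ary symmetric noise. In general, a channel that passes the one-column test can have an exponent close to $N^{-4}$, and no finite initial part of the sequence $(\kappa_d)$ decides the phase.

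Two questions remain open. Our examples use large alphabets, and we do not know whether the one-column test can fail for an asymmetric channel on four letters. We have also proved the bound $N^{-4}$ only for two columns. We do not know whether $\kappa_1\ge1$ implies $\mathcal C^*_W(N)=\Omega(N^{-c})$ for an absolute constant $c$.

## Appendix

**Proof of Lemma 5.** A nonzero array with zero line sums has at least two nonzero slices in the first coordinate. Each slice again has zero line sums, so induction gives $2^d$ nonzero entries.

Delete columns from the two sources for as long as they remain distinct. By data processing, CI does not increase. At least one column remains, since both sources have $N$ rows. Deleting any remaining column makes the sources equal, which says exactly that $h\in\Lambda_d$. Then $2^d\le\|h\|_1\le2N$, so $d\le\mathcal L$.

For the reduced pair, $\Delta=W^{\otimes d}h/(2N)$ and $M=W^{\otimes d}\mu$, where $\mu$ is the average of the two row distributions. Hence $T=J_\mu(h)/(4N^2)$, and (2) gives the bound. ∎

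**Proof of Lemma 6.** Use the count arrays $h^++g$ and $h^-+g$, where $g$ is a nonnegative integer array with total $N-\|h\|_1/2$.

1\) Since $N\ge3b$, we have $N/2+|\operatorname{supp}\mu|\le N-\|h\|_1/2$. We may therefore choose $g\ge\lceil N\mu/2\rceil$ entrywise. Then $M\ge W^{\otimes d}\mu/2$, so $T\le J_\mu(h)/(2N^2)\le1/2$. Apply (2).

2\) Mixing in a little of the uniform distribution shows that $J(h)$ is also the infimum of $J_\nu(h)$ over distributions $\nu$ of full support. Fix such a $\nu$ and let $g/N\to\nu$. Then $\Delta=O(1/N)$, and $M$ stays bounded below on all possible outputs. Uniformly in $\alpha$, Taylor expansion gives
$$\sum P^\alpha Q^{1-\alpha}=1-2\alpha(1-\alpha)T+O(N^{-3}).$$
Hence $8N^2\mathcal C\to J_\nu(h)$.

3\) Apply part 1 to $h^{\otimes k}$ and $\mu^{\otimes k}$ with $k=\lfloor\log_b(N/3)\rfloor$. This gives $\mathcal C^*_W(N)\le2J_\mu(h)^k/N^2=O(N^{-2-\delta})$. ∎

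**Proof of Lemma 7.** We use two classical facts.

- *John's theorem* [11]: for any norm on $\mathbb R^r$, there is a positive definite $G$ with $a^{\mathsf T}Ga\le\|a\|^2\le r\,a^{\mathsf T}Ga$ for all $a$.
- *Minkowski's first theorem:* for any positive definite $r\times r$ matrix $G$, some nonzero integer vector $k$ satisfies $k^{\mathsf T}Gk\le r(\det G)^{1/r}$.

The closing trace–determinant step is the one used for Euclidean lattices in [8, Claim 3.6] and [9].

Let $u_1,\dots,u_r\in\Lambda_1$ be a basis of the lattice generated by the columns of $h$. Then $h=\sum_iu_i\otimes v_i$, where the $v_i$ are linearly independent integer arrays. They lie in $\Lambda_d$ because the $u_i$ are independent.

The function $J_\mu(h)$ is jointly convex in $(h,\mu)$, so $J$ is convex. It is also finite, even, homogeneous of degree two, and positive away from zero. Hence $\|a\|^2=J(\sum_ia_iu_i)$ defines a norm on $\mathbb R^r$. Let $G$ be given by John's theorem.

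Fix $\mu$ with $J_\mu(h)<\infty$, and let $\mu'$ be its marginal on the last $d$ coordinates. Put $\nu=W^{\otimes d}\mu'$ and $a(y)=\big((W^{\otimes d}v_i)(y)\big)_{i\le r}$. Finiteness forces $a(y)=0$ wherever $\nu(y)=0$. Elsewhere, let $\mu_y$ be the conditional law of the first input, given that the last $d$ outputs equal $y$. Then
$$J_\mu(h)=\sum_y\frac{J_{\mu_y}\big(\sum_ia_i(y)u_i\big)}{\nu(y)}\ge\sum_y\frac{\|a(y)\|^2}{\nu(y)}\ge\operatorname{tr}(GH),\tag{5}$$
where $H=\sum_ya(y)a(y)^{\mathsf T}/\nu(y)$ is positive definite.

Every nonzero integer vector $k$ satisfies
$$k^{\mathsf T}Gk\ge\kappa_1/r,\qquad k^{\mathsf T}Hk=J_{\mu'}\Big(\sum_ik_iv_i\Big)\ge\kappa_d.$$
By the AM–GM inequality for the eigenvalues of $GH$ and Minkowski's theorem,
$$\operatorname{tr}(GH)\ge r(\det G\det H)^{1/r}\ge r\cdot\frac{\kappa_1}{r^2}\cdot\frac{\kappa_d}r=\frac{\kappa_1\kappa_d}{r^2}.$$

For $h=u\otimes v$, the first inequality in (5) reads $J_\mu(h)\ge J(u)J_{\mu'}(v)$. Product distributions give the reverse bound $J(h)\le J(u)J(v)$. ∎

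**Proof of Lemma 8.** Let $s_j$ count the points of $S$ at Hamming distance $j$ from $x$. No line meets $S$ in exactly one point. So a point of $S$ at distance $j$ has at least $d-j$ neighbors in $S$ at distance $j+1$. A point at distance $j+1$ has at most $j+1$ neighbors at distance $j$. Hence $(d-j)s_j\le(j+1)s_{j+1}$, and $s_j/\binom dj$ is nondecreasing.

The transition probabilities $p_j=(1-f)^{d-j}(f/(q-1))^j$ are nonincreasing. Chebyshev's sum inequality with weights $2^{-d}\binom dj$ gives
$$2^{-d}\sum_js_jp_j\le\Big(2^{-d}\sum_js_j\Big)\Big(2^{-d}\sum_j\binom djp_j\Big)=2^{-d}|S|(\sigma/2)^d.\qquad∎$$

**Proof of Lemma 9.** *The channel.* Take a bipartite graph consisting of $n$ disjoint cycles of length $2K$ and $n$ isolated edges $\xi_1,\dots,\xi_n$. Its edges are the input letters. Give the edges of each cycle alternating signs, and let $c_j$ be the signed indicator vector of cycle $j$.

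With probability $1/3$ each, the channel outputs the left endpoint of the input edge, its right endpoint, or a *reading*. A reading is either a blank or a pair $(i,\tau)\in[n]\times\{\pm1\}$. Given that a reading is produced:

- An edge of sign $s$ in cycle $j$ reads $(i,s\operatorname{sgn}B_{ij})$ with probability $|B_{ij}|/K$ for each $i$, and blank otherwise.
- The edge $\xi_i$ reads $(i,1)$ or $(i,-1)$, with probability $1/2$ each.

Each cycle has $K$ edges of either sign. So $Wc_j$ vanishes on vertices and on the blank, and
$$(Wc_j)(i,\tau)=\tau B_{ij}/3.\tag{6}$$

Let $\partial_{\rm left}$ and $\partial_{\rm right}$ send a function on edges to its sums at the left and right vertices. Their common kernel is the span of the $c_j$. If $Wh=0$, then $h=\sum_jz_jc_j$, and (6) gives $Bz=0$. Thus $W$ has linearly independent columns.

*Upper bound.* For an integer array $z$, define
$$h_z=\sum_{j_1,\dots,j_d}z(j_1,\dots,j_d)\,c_{j_1}\otimes\dots\otimes c_{j_d}\in\Lambda_d.$$
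Then $\|h_z\|_1=(2K)^d\|z\|_1$. By (6), $W^{\otimes d}h_z$ has absolute value $3^{-d}|w(\mathbf i)|$ at each of the $2^d$ tuples of readings with indices $\mathbf i=(i_1,\dots,i_d)$. It vanishes on all outputs that contain a vertex or a blank.

Let $\mu$ give mass $|w(\mathbf i)|/\|w\|_1$ to $(\xi_{i_1},\dots,\xi_{i_d})$. Each of these $2^d$ tuples then has probability $6^{-d}|w(\mathbf i)|/\|w\|_1$. Hence
$$J_\mu(h_z)=2^d\,9^{-d}\,6^d\,\|w\|_1^2=(4/3)^d\|w\|_1^2.$$
This proves (4) and the upper bound in (3).

*Lower bound.* Let $0\ne h\in\Lambda_d$, and visit its coordinates in turn. If applying $\partial_{\rm left}$ or $\partial_{\rm right}$ in the current coordinate leaves the array nonzero, apply one that does. Otherwise, mark the coordinate. The result is a nonzero integer array $g$ with, say, $j$ marked coordinates.

Maps acting in different coordinates commute, so both maps still annihilate $g$ in every marked coordinate. For each tuple $v$ of vertices in the unmarked coordinates, the slice $g(v,\cdot)$ therefore equals $h_{z_v}$ for some array $z_v$ on $[n]^j$. This array is integral, because the $c_i$ have disjoint supports and entries $\pm1$ on them. When $j=0$, it is a single integer.

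The two maps preserve totals, so $v\mapsto z_v$ has zero line sums. By Lemma 5, at least $2^{d-j}$ of the $z_v$ are nonzero.

Let $\mathcal E$ be the set of outputs with a reading in each marked coordinate and a vertex on the chosen side in each unmarked one. It has probability $3^{-d}$ under every input distribution. By (6),
$$\sum_{y\in\mathcal E}|(W^{\otimes d}h)(y)|=3^{-(d-j)}(2/3)^j\sum_v\|B^{\otimes j}z_v\|_1\ge(2/3)^d\lambda_j(B).$$
Cauchy–Schwarz now gives $J_\mu(h)\ge3^d(2/3)^{2d}\lambda_j(B)^2=(4/3)^d\lambda_j(B)^2$ for every $\mu$. ∎

**Proof of Lemma 10.** We use a first-moment argument in the style of Minkowski–Hlawka. Averaging over rotations alone lets us control both bases.

Let $O$ be a Haar-random orthogonal matrix, and put
$$\Sigma=\operatorname{diag}\big(r^{1/2}I_{r/2},\ r^{-1/2}I_{r/2}\big),\qquad A=\Sigma O,\qquad A^{-\mathsf T}=\Sigma^{-1}O.$$
All columns of $A$ and $A^{-\mathsf T}$ have Euclidean norm at most $\sqrt r$, hence $\ell_1$ norm at most $r$.

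Set $\eta=1/K$ and $\Omega=\{x:\|\Sigma x\|_1\le\eta r\}$. We show that the expected number of nonzero $v\in\mathbb Z^r$ with $Ov\in\Omega$ is less than $1/2$. The same holds with $\Sigma^{-1}$ in place of $\Sigma$, by exchanging the two halves of the coordinates. A union bound then proves the lemma.

An $\ell_1$ ball of radius $t$ in $\mathbb R^m$ has volume $(2t)^m/m!\le(2et/m)^m$. The Euclidean ball $U_R$ of radius $R$ in $\mathbb R^r$ has volume at least $(2R/\sqrt r)^r$.

Let $\|v\|_2=R\ge1$. The vector $Ov$ is uniform on the sphere of radius $R$. Since $\Omega$ is convex and contains the origin,
$$\Pr(Ov\in\Omega)\le\frac{\operatorname{vol}(\Omega\cap U_R)}{\operatorname{vol}U_R}.$$
We bound the numerator in two ways. First, $\det\Sigma=1$ gives $\operatorname{vol}\Omega\le(2e\eta)^r$. Second, the two halves of a vector in $\Omega\cap U_R$ have $\ell_1$ norms at most $\eta\sqrt r$ and $R\sqrt r$. This gives $\operatorname{vol}(\Omega\cap U_R)\le(4e\sqrt{\eta R/r})^r$. Therefore
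$$\Pr(Ov\in\Omega)\le\min\big\{(e\eta\sqrt r/R)^r,\ (2e\sqrt\eta)^r\big\}.\tag{7}$$

For $R\ge\sqrt r$, the unit cubes centered at the integer points of $U_R$ lie in the $\ell_1$ ball of radius $\frac32R\sqrt r$. So there are at most $(3eR/\sqrt r)^r$ such points.

By the second bound in (7), the vectors with $\|v\|_2\le\sqrt r$ contribute at most $(6e^2\sqrt\eta)^r$ to the expectation. By the first, each shell $R<\|v\|_2\le2R$ with $R\ge\sqrt r$ contributes at most $(6e^2\eta)^r$. At most $r$ dyadic shells are needed, since $\Omega\subset U_{r^{3/2}}$. As $6e^2\sqrt\eta<1/7$, the total is at most $(r+1)7^{-r}<1/2$. ∎

**Proof of Lemma 11.** We use the theorem of Golod and Shafarevich [12], [13] in the following form: *some real quadratic field $F_0$ has an infinite Hilbert class field tower.*

Let $m$ be the discriminant of $F_0$. The fields in the tower are totally real, Galois over $\mathbb Q$, and unramified over $F_0$. Choose one of them, $F\subset\mathbb R$, of degree $n\ge2m$. Let $\Gamma$ be its Galois group and $\mathcal O$ its ring of integers. Since $F/F_0$ is unramified, the different of $F$ is $\sqrt m\,\mathcal O$.

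Let $\omega_1,\dots,\omega_n$ be an integral basis, and let $B=(g\omega_i)_{g\in\Gamma,\,i\le n}$. The trace-dual basis satisfies
$$m\omega_i^*\in\mathcal O,\qquad\sum_ig(\omega_i)\,g'(\omega_i^*)=\mathbf 1[g=g'].\tag{8}$$
The first statement holds because the $\omega_i^*$ span the inverse different. The second holds because the matrix $(g\omega_i^*)$ equals $B^{-\mathsf T}$.

The lattice $R_j=B^{\otimes j}\mathbb Z^{[n]^j}$ consists of functions on $\Gamma^j$. It is generated by the functions
$$(g_1,\dots,g_j)\mapsto g_1(x_1)\cdots g_j(x_j),\qquad x_1,\dots,x_j\in\mathcal O.$$
Two properties follow. First, $R_j$ is closed under pointwise multiplication. Second, every $w\in R_j$ takes values in $F$ and satisfies
$$w(\pi g_1,\dots,\pi g_j)=\pi\big(w(g_1,\dots,g_j)\big)\qquad(\pi\in\Gamma).$$
So if $w\ne0$, every element of $\Gamma$ occurs as the first coordinate of a point in its support.

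For $\gamma\in\Gamma$, (8) shows that
$$\sum_ig(\gamma\omega_i)\,g'(m\omega_i^*)=m\,\mathbf 1[g'=g\gamma]$$
is an element of $R_2$. Let $w$ be a shortest nonzero vector of $R_j$, and define
$$w_\gamma(\mathbf g,\mathbf g')=m\,\mathbf 1[g_1'=g_1\gamma]\;w(\mathbf g)\,w(\mathbf g').$$
By the first property, $w_\gamma\in R_{2j}$. By the second, $w_\gamma\ne0$ for every $\gamma$.

Each pair $(g_1,g_1')$ satisfies $g_1'=g_1\gamma$ for exactly one $\gamma$. Hence $\sum_\gamma\|w_\gamma\|_1=m\|w\|_1^2$, and some $\gamma$ gives
$$\lambda_{2j}(B)\le\|w_\gamma\|_1\le\frac mn\lambda_j(B)^2\le\frac12\lambda_j(B)^2.\qquad∎$$
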